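# When Order Matters in Semantic Language Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the classical success criteria for language learning in the limit, a learner loses nothing by forgetting the order of its data, and it can be assumed strongly locking. We show that both normal forms fail for natural semantic criteria, even when no learning restriction is imposed.

Our main example is approximate identification, where almost all conjectures must differ from the target on a set of upper density at most $\varepsilon$, for $0<\varepsilon\le 1/2$. When learners, conjectures and targets need not be effective, forgetting the order costs exactly a factor of two in the worst case: error $2\varepsilon$ is always attainable, and no smaller bound holds. For computable learners and recursively enumerable languages, the worst-case cost is at least a factor of $1.02$.

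For computable learners we also classify the criteria that bound false positives and omissions separately, by a constant or by "finitely many", where the bound on omissions may be replaced by asking for infinite conjectures. Exactly one of them needs the order: infinite conjectures with finitely many false positives. Finally, we answer a question of Kötzing, Schirneck and Seidel negatively. Monotone learning in a suitably constructed hypothesis space is a semantic, delayable restriction under which behaviorally correct learners cannot be assumed strongly locking.

**Keywords:** approximate identification, behaviorally correct learning, locking sequence, normal form, partially set-driven learning

## 1. Introduction

In the model of Gold (1967), a learner reads a *text*, an infinite listing of an unknown language, and proposes a grammar after each datum. Having read 9, 1 and 25, it might propose the odd squares, and move on to all squares when 16 arrives. The learner has to succeed on every text for every language in a given class.

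*Explanatory* learning (**Ex**) asks for convergence to one correct grammar. *Behaviorally correct* learning (**Bc**; Case and Lynes, 1982; Osherson and Weinstein, 1982) asks only that almost all conjectures be correct. More generally, one can fix a notion of when a set is an *acceptable* description of the target and ask that almost all conjectured sets be acceptable. We call such success criteria *semantic*.

Since an adversary arranges the text, its order seems to say nothing about the target. A line of normal form theorems supports this view. An **Ex**-learner can be made *partially set-driven*, so that it uses only the set of data and the number of steps so far (Schäfer-Richter, 1984; Fulk, 1990). It can also be made *strongly locking*: every text has an initial segment after which no data from the target leads the learner astray. The order is likewise dispensable for vacillatory learning (Case, 1999), for **Bc**-learning (Carlucci et al., 2006; Doskoč and Kötzing, 2020), and for generation in the limit (Li et al., 2026). The separations we know of rely on an additional demand on the learner, such as monotonicity (Kötzing and Schirneck, 2016; Doskoč and Kötzing, 2021).

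Kötzing, Schirneck and Seidel (2017) set out to derive such normal forms for semantic learning from general axioms. They proved that strong locking and partial set-drivenness are equivalent for **Bc**, and they raised two questions. When can a full-information learner be assumed partially set-driven? And can it be assumed strongly locking under every restriction that allows for simulation on equivalent text?

Our main finding is that **a semantic success criterion alone can make the order indispensable**. Consider approximate identification, where errors are measured by asymptotic density, following Royer (1986) and Smith and Velauthapillai (1990). Let $0<\varepsilon\le1/2$.

- With no effectiveness assumptions on learners, conjectures or targets, every class learnable with error $\varepsilon$ is learnable without the order with error $2\varepsilon$. The factor two is optimal (Theorem 6).
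- Some class of recursively enumerable languages is computably learnable with error $\varepsilon$, although no computable partially set-driven or strongly locking learner achieves error $1.02\,\varepsilon$ (Theorem 8). We do not determine the optimal factor in this setting.

The reason is roughly as follows. A learner can afford to be wrong the *first* time its data reaches one of a hidden family of finite sets, since this happens at most once on each text. A learner that has forgotten the order cannot tell whether the present visit is the first. The work lies in hiding the family from a learner that may simulate all possible orders and combine the results.

Section 2 fixes notation. Section 3 gives two general conditions under which both normal forms do hold, and Section 4 proves the factor-two theorem. Section 5 treats computable learners. There we also show that the order is needed for conjecturing an infinite set with finitely many false positives, although it is not needed for any fixed number of false positives. Section 6 answers the second question of Kötzing et al. negatively, and Section 7 concludes.

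## 2. Language Learning in the Limit

We follow Jain et al. (1999) and Kötzing et al. (2017), and refer to Soare (1987) for computability theory. A *language* is a recursively enumerable (r.e.) set. We write $W_e$ for the $e$-th language and $W_e^t$ for the finite part enumerated within $t$ steps.

A *text* for $L$ is an infinite sequence $T$ over $\mathbb N\cup\{\#\}$ whose set of numerical entries, $\mathrm{content}(T)$, is $L$. Its prefix of length $n$ is $T[n]$. The finite sequences over $L\cup\{\#\}$ form the set $\mathrm{Seq}(L)$. Chains and antichains of sequences refer to the prefix order $\sqsubseteq$. The letters $D$ and $F$ always denote finite sets.

A *learner* is a partial computable function $h$. On a text $T$, a full-information learner (**G**) produces the conjectures $p(n)=h(T[n])$. A partially set-driven learner (**Psd**) produces $p(n)=h(\mathrm{content}(T[n]),n)$.

A *success criterion* $\mathbf I$ is given by a relation $R$. The learner succeeds on $T$ if $p$ is total and
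$$\exists i\ \exists n_0\ \forall n\ge n_0\colon\ R(i,p(n),\mathrm{content}(T)).$$
It *learns* $L$ if it succeeds on all texts for $L$. We write $[\mathbf{TxtG\,I}]$ and $[\mathbf{TxtPsd\,I}]$ for the collections of learnable classes.

For **Ex**, let $R(i,e,L)$ say that $e=i$ and $W_e=L$. For its anomalous and vacillatory variants, $i$ codes a finite set of indices and a bound on the anomalies. The criterion is *semantic* if $R(i,e,L)$ depends only on $H=W_e$ and $L$. When it holds, we then call $H$ *acceptable* for $L$. We consider the following semantic criteria.

- $\mathbf{Bc}^n$ requires $|H\triangle L|\le n$.
- $\mathbf{Bc}^{a,b}$, for $a,b\in\mathbb N\cup\{*\}$, requires $|H\setminus L|\le a$ and $|L\setminus H|\le b$. Here "$\le *$" means "is finite". Thus $\mathbf{Bc}^{0,0}=\mathbf{Bc}$, and $\mathbf{Bc}^{*,*}$ is the usual $\mathbf{Bc}^*$.
- $\mathbf{Bc}^{a,\infty}$ requires that $|H\setminus L|\le a$ and that $H$ be infinite. This is a set-valued form of generation in the limit (Kleinberg and Mullainathan, 2024). Allowing finitely many false positives is the validity condition in the exhaustive generation of Charikar and Pabbaraju (2024).
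- $\mathbf{Ap}^\varepsilon$ requires $d(H,L)\le\varepsilon$, where $d(H,L)=\limsup_n |(H\triangle L)\cap[0,n)|/n$.

An *abstract learner* is an arbitrary function whose conjectures are arbitrary subsets of $\mathbb N$. Its targets may also be arbitrary subsets of $\mathbb N$. Semantic criteria apply to abstract learners unchanged.

A sequence $\sigma\in\mathrm{Seq}(L)$ is *locking* for $h$ on $L$ if there is an $i$ such that $R(i,h(\sigma\tau),L)$ holds for all $\tau\in\mathrm{Seq}(L)$. If $h$ learns $L$, every $\sigma\in\mathrm{Seq}(L)$ extends to a locking sequence, by the argument of Blum and Blum (1975). Otherwise we could extend $\sigma$ to a text for $L$ on which $R(i,\cdot,L)$ fails infinitely often for every $i$. A learner for $\mathcal L$ is *strongly locking* if every text for a member of $\mathcal L$ has a locking prefix.

A statement holds for *all large* $(D,t)$ *in* $L$ if there are $F\subseteq L$ and $t_0$ such that it holds whenever $F\subseteq D\subseteq L$ and $t\ge t_0$. The next lemma carries Theorems 5 and 6 of Kötzing et al. (2017) over to general success criteria, with essentially their proofs.

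**Lemma 1** *For every success criterion and every class $\mathcal L$, the following are equivalent.*

1. *$\mathcal L$ has a strongly locking **G**-learner.*
2. *$\mathcal L$ has a **Psd**-learner.*
3. *There is a learner $g$ such that, for each $L\in\mathcal L$, the value $g(D,t)$ is defined whenever $D\subseteq L$, and some $i$ satisfies $R(i,g(D,t),L)$ for all large $(D,t)$ in $L$.*

*For semantic criteria, the same holds for abstract learners.*

**Proof** Clearly (3) implies (1) and (2). Given $h$ as in (1), let $g(D,t)$ be its output on the increasing listing of $D$ followed by $t$ pauses. For large $(D,t)$, this sequence extends a fixed locking prefix of the increasing text for $L$.

Given $h$ as in (2), let $g(D,t)=h(D,|D|+t)$. For large $(D,t)$, a fixed locking sequence has an extension with content $D$ and length $|D|+t$. ∎

We therefore speak of a single *normal form*. A criterion *permits* it if $[\mathbf{TxtG\,I}]=[\mathbf{TxtPsd\,I}]$.

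Our lower bounds use the following consequence. Given a **Psd**-learner for $\mathcal L$ under a semantic criterion, take $g$ from (3). Let $X_D$ be the set conjectured by $g(D,|D|)$, or $\emptyset$ if this value is undefined. Then every infinite $L\in\mathcal L$ has a *locking set* $F\subseteq L$, meaning that
$$X_D\text{ is acceptable for }L\text{ whenever }F\subseteq D\subseteq L. \tag{1}$$
Finite supersets of $F$ within $L$ are locking sets too. If the learner is computable, the sets $X_D$ are uniformly r.e.

## 3. Criteria That Permit the Normal Form

Our first condition says that errors have witnesses which can be checked in the limit. Call $R$ *refutable* if there is a decidable predicate $\mathrm{Err}(i,e,c,D,t)$ such that, for all $i$, $e$ and $L$:

- for each $c$, its value is constant for all large $(D,t)$ in $L$;
- $R(i,e,L)$ fails if and only if this limit value is true for some $c$.

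Li et al. (2026) normalized generators by following a finite chain of true errors. We apply the same idea to all refutable relations.

**Theorem 2** *Let $R$ be refutable and let $h$ be a **G**-learner. There is a partial computable map from pairs $(D,t)$ to sequences $\sigma(D,t)$ with content $D$, with the following property. If $h$ learns $L$, the map is defined for all $D\subseteq L$, and $\sigma(D,t)$ extends one fixed locking sequence for all large $(D,t)$ in $L$. In particular, the criterion permits the normal form.*

**Proof** Fix a computable sequence $i_0,i_1,\dots$ in which each number occurs infinitely often. Given $(D,t)$, start with the empty sequence $\sigma_0$. For $k<t$, look for the least pair $(\tau,c)$ with code at most $t$ such that $\tau\in\mathrm{Seq}(D)$ and $\mathrm{Err}(i_k,h(\sigma_k\tau),c,D,t)$ holds. If there is none, stop. Otherwise put $\sigma_{k+1}=\sigma_k\tau x$, where $x=k$ if $k\in D$ and $x=\#$ if not. Let $\sigma(D,t)$ be the last sequence obtained, followed by a listing of $D$.

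Suppose $h$ learns $L$, so that $h$ is defined on $\mathrm{Seq}(L)$. Run the same process without the bound $t$, using $L$ for $D$ and the limit values of $\mathrm{Err}$. If it never stopped, it would build a text for $L$ on which each $R(i,\cdot,L)$ fails infinitely often. So it stops at some $\sigma_m$, which is therefore locking.

The first $m$ steps depend on only finitely many pairs $(\tau,c)$ and numbers $k$. Hence the actual process reproduces them for all large $(D,t)$. Finally, $g(D,t)=h(\sigma(D,t))$ satisfies Lemma 1(3). ∎

This covers explanatory and vacillatory learning, with or without anomalies. It also applies to the relation "$e=i$". In that case $g$ converges to an index to which $h$ converges on some text for the target. Thus convergence to a single index never needs the order, whatever notion of acceptability is used.

The second condition puts no bound on the complexity of $R$. It rests on a combinatorial lemma.

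**Lemma 3** *From $k\ge 1$, $D$ and $t$ one can compute a family $\mathcal G_k(D,t)$ of subsets of $(D\cup\{\#\})^t$ with the following properties.*

1. *Any $k$ members, not necessarily distinct, have a common element.*
2. *Suppose a possibly abstract learner $h$ learns $L$ under a semantic criterion. For all large $(D,t)$ in $L$, the set of $\sigma\in(D\cup\{\#\})^t$ on which $h$ is acceptable for $L$ is a member.*

**Proof** The *size* of a sequence is the maximum of its length and its numerical entries. Put $G$ in the family if there are $0=n_0\le n_1\le\dots\le n_k\le t$ such that the following holds for $1\le j\le k$. Every $\sigma\in\mathrm{Seq}(D)$ of size at most $n_{j-1}$ has an extension $\tau\in\mathrm{Seq}(D)$ of size at most $n_j$, all of whose extensions in $(D\cup\{\#\})^t$ lie in $G$.

For (1), fix such numbers for each of the $k$ members and start with the empty sequence. In step $j$, select an unused member with least $n_j$ and extend the current sequence as its definition allows. The new size is at most the $n_j$ of every unused member, so the process can continue. After $k$ steps, pad with pauses to length $t$.

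For (2), there are only finitely many sequences of each size. So we can choose $n_j\ge n_{j-1}$ such that every sequence in $\mathrm{Seq}(L)$ of size at most $n_{j-1}$ has a locking extension of size at most $n_j$. These numbers work whenever $t\ge n_k$ and $L\cap[0,n_k]\subseteq D\subseteq L$. ∎

A *voting rule* for a semantic criterion is a total computable function $v$ of $r\ge3$ indices with the following property. For every $L$, its value is acceptable whenever at least $r-1$ of its arguments are. The induction below is the one used for near-unanimity operations by Baker and Pixley (1975).

**Theorem 4** *Every semantic criterion with a voting rule permits the normal form.*

**Proof** Fix a learner $h$ and a pair $(D,t)$. For each nonempty $\mathcal G\subseteq\mathcal G_{r-1}(D,t)$ we compute an index $e(\mathcal G)$. It will be acceptable for $L$ whenever $h$ is acceptable for $L$ throughout some member of $\mathcal G$.

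If $|\mathcal G|<r$, apply $h$ to a common element of its members. Otherwise take distinct $G_1,\dots,G_r\in\mathcal G$ and put
$$e(\mathcal G)=v\big(e(\mathcal G\setminus\{G_1\}),\dots,e(\mathcal G\setminus\{G_r\})\big).$$
Each member of $\mathcal G$ lies in at least $r-1$ of these subfamilies, so the property follows by induction. Let $g(D,t)=e(\mathcal G_{r-1}(D,t))$, or $0$ if the family is empty. Now apply Lemmas 3 and 1. ∎

**Corollary 5** *The normal form is permitted by $\mathbf{Bc}^n$ for every $n$, and by $\mathbf{Bc}^{a,b}$ whenever $(a,b)\ne(*,\infty)$.*

**Proof** A numerical bound on errors is refuted by listing too many elements of $W_e^t\setminus D$, of $D\setminus W_e^t$, or of their union. Infinitude is refuted by a number $c$ with $W_e^t\subseteq[0,c]$. So Theorem 2 covers all cases without a $*$.

For $(*,*)$, the elementwise majority of three sets is a voting rule.

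For $(a,*)$ with $a\in\mathbb N$, take $a+3$ sets and enumerate the numbers lying in all but at most one of them. Suppose $a+2$ of the sets are acceptable. The result then omits only finitely much of $L$. If it had $a+1$ false positives, one acceptable set would contain them all, which is impossible.

For $(*,b)$ with $b\in\mathbb N$, take $b+3$ sets and enumerate the numbers lying in at least two. The argument is dual. ∎

## 4. The Price of Forgetting the Order

**Theorem 6** *Let $0<\varepsilon\le1/2$.*

1. *Every class of sets that an abstract learner $\mathbf{Ap}^\varepsilon$-learns is $\mathbf{Ap}^{2\varepsilon}$-learned by an abstract **Psd**-learner.*
2. *For every $\varepsilon'<2\varepsilon$, there is a class of sets that a computable learner $\mathbf{Ap}^\varepsilon$-learns, but that no abstract **Psd**-learner $\mathbf{Ap}^{\varepsilon'}$-learns.*

**Proof of (1)** Let $h$ learn the class. Call a member $L$ a *candidate* at $(D,t)$ if
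$$\{\sigma\in(D\cup\{\#\})^t : d(h(\sigma),L)\le\varepsilon\}\in\mathcal G_2(D,t).$$
Conjecture any candidate, if there is one. By Lemma 3, the target is a candidate for all large $(D,t)$. Any two candidates are within $\varepsilon$ of a common set $h(\sigma)$, hence within $2\varepsilon$ of each other. ∎

### 4.1. The Learner

Let $P$ be the set of powers of two. An *ordering* is a finite repetition-free sequence over $P$. An *ordering of* $E$ is one with content $E$. Fix an effective one-one list $\alpha_0,\alpha_1,\dots$ of all orderings.

Let $\mathrm{ord}(\sigma)$ list the members of $P$ in $\sigma$ by first occurrence. Along a text for a set $A$, these orderings behave in one of two ways. If $A\cap P$ is finite, they stabilize on an ordering of $A\cap P$. Otherwise they run through an infinite chain, staying at each member for finitely many steps.

Fix an integer $\kappa\ge2$ and a rational $\omega\in(0,1)$. Let $\Omega$ be a decidable set of natural density $\omega$, disjoint from $P$. The set $Z=\mathbb N\setminus(\Omega\cup P)$ is infinite.

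Cut $\Omega$ into consecutive *blocks* $I_0,I_1,\dots$. Block $I_n$ consists of $(\kappa+1)N_n$ consecutive *cells*, where $N_n=2^{n^2}$. Each of its cells has

- $2^n$ *positive* elements,
- $2^n$ *negative* elements, and
- $\kappa 2^{n+1}$ *free* elements, labeled by bit strings $b_0\dots b_n$, with each label used $\kappa$ times.

Let $H_{\alpha_j}$ consist of $\mathbb N\setminus\Omega$, all positive elements, and the free elements with $b_j=1$ in the blocks $I_n$ with $n\ge j$. On input $\sigma$, the computable learner $h_{\kappa,\omega}$ conjectures $H_{\mathrm{ord}(\sigma)}$.

For $j\le n$, call $Y\subseteq I_n$ *safe* for $\alpha_j$ if, for every $m$, the sets $Y$ and $H_{\alpha_j}$ differ on at most half of the elements in the first $m$ cells of $I_n$. Since $H_{\alpha_j}$ fills exactly half of each cell, both $\emptyset$ and $I_n$ are safe.

Asymptotically, a block dwarfs all earlier blocks together, while a single cell is negligible compared with the preceding block. Also, $P$ has density zero. This gives two estimates.

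**(A)** If $Z\subseteq A$ and $A\cap I_n$ is safe for $\alpha$ for almost all $n$, then $d(H_\alpha,A)\le\omega/2$.

**(B)** For all sets $X$ and $A$, we have $d(X,A)\ge\omega\cdot\limsup_n|(X\triangle A)\cap I_n|/|I_n|$.

Within one block, we can move far away from any given set while harming only a bounded number of orderings.

**Lemma 7** *From $n$ and $G\subseteq I_n$ one can compute $Y\subseteq I_n$ with*
$$|G\triangle Y|\ge\gamma_\kappa|I_n|,\qquad\text{where }\ \gamma_\kappa=\frac{\kappa(2\kappa+1)}{2(\kappa+1)^2},$$
*such that $Y$ is unsafe for fewer than $\kappa^3/4$ of the orderings $\alpha_0,\dots,\alpha_n$.*

**Proof** Write $N=N_n$. Let $Y$ contain all positive and no negative elements. In the first $N$ cells, include either all free elements or none, whichever disagrees more with $G$. In the other $\kappa N$ cells, include exactly the free elements outside $G$. The fraction of disagreement with $G$ is at least $\frac{\kappa+1/2}{\kappa+1}\cdot\frac{\kappa}{\kappa+1}=\gamma_\kappa$.

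Consider the $i$-th of the last $\kappa N$ cells, and view sets as $\pm1$-valued functions on its free elements. Let $c_{ij}$ be the mean of the product of $G$ and $H_{\alpha_j}$. The functions $H_{\alpha_0},\dots,H_{\alpha_n}$ are orthonormal, so Bessel's inequality gives $\sum_j c_{ij}^2\le1$.

In this cell, the fraction of disagreement between $Y$ and $H_{\alpha_j}$ is
$$\frac{\kappa}{\kappa+1}\cdot\frac{1+c_{ij}}2=\frac12+\frac{\kappa c_{ij}-1}{2(\kappa+1)}.$$
In each of the first $N$ cells it is $\frac12-\frac1{2(\kappa+1)}$. So if $Y$ is unsafe for $\alpha_j$, then $\kappa\sum_{i=1}^m c_{ij}>N+m$ for some $m\ge 1$. By the Cauchy–Schwarz inequality,
$$\sum_i c_{ij}^2>\frac{(N+m)^2}{\kappa^2m}\ge\frac{4N}{\kappa^2}.$$
Since $\sum_{i,j}c_{ij}^2\le\kappa N$, fewer than $\kappa^3/4$ values of $j$ have this property. ∎

### 4.2. The Lower Bound

**Proof of Theorem 6(2)** Choose $\omega<2\varepsilon$ and $\kappa$ such that $\gamma_\kappa\omega>\varepsilon'$. Let $\mathcal L$ be the class of all sets that $h=h_{\kappa,\omega}$ learns with error $\varepsilon$. Suppose an abstract **Psd**-learner achieves error $\varepsilon'$ on $\mathcal L$, and take the sets $X_D$ from (1). We construct an infinite $L\in\mathcal L$ without a locking set.

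Apply Lemma 7 to $X_D\cap I_n$. Call the result $Y(D,n)$, and let $S(D,n)$ be the set of orderings for which it is unsafe. By compactness, some subsequence of $(S(D,n))_n$ converges pointwise to a set $\Lambda(D)$, which has fewer than $\kappa^3/4$ members. Hence, for every finite set $\Phi$ of orderings,
$$S(D,n)\cap\Phi\subseteq\Lambda(D)\quad\text{for infinitely many }n. \tag{2}$$

A *condition* is a pair $c=(n,F)$, where $F$ is a subset of the *domain* $[0,\min I_n)$. A set *obeys* $c$ if its intersection with the domain is $F$. A condition $(n',F')$ *extends* $c$ if $n'\ge n$ and $F'$ obeys $c$. An ordering *agrees* with $c$ if its entries within the domain are exactly the members of $F\cap P$. Obeying or agreeing with an extension of $c$ implies the same for $c$.

*First minimization.* Let $\mu(c)$ be the maximum, over all $D$ obeying $c$, of the number of members of $\Lambda(D)$ that agree with $c$. Fix a condition $c_1$ minimizing $\mu$. Call an ordering *relevant* if it agrees with $c_1$, and let $\Lambda^*(D)$ be the set of relevant members of $\Lambda(D)$.

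For $c$ extending $c_1$, call $D$ *$c$-typical* if $D$ obeys $c$ and all members of $\Lambda^*(D)$ agree with $c$. Such a set exists. Indeed, if $D$ attains $\mu(c)$, then $\mu(c)\le|\Lambda^*(D)|\le\mu(c_1)\le\mu(c)$, so $D$ is $c$-typical. A set that is typical for an extension of $c$ is also $c$-typical.

*Second minimization.* For $c=(n,F)$ extending $c_1$, let $\Phi(c)$ be the set of relevant orderings $\alpha_j$ with $j\le n$ that do not agree with $c$. This finite set can only grow when $c$ is extended.

An extension of $c$ is *mild* if it includes all members of $Z$ in the new part of the domain, and its intersection with each new block is safe for all of $\Phi(c)$. A mild extension of a mild extension of $c$ is a mild extension of $c$.

Let $\lambda(c)$ be the largest $m$ for which there are a mild extension $c'$ of $c$ and a finite set $U$ of orderings agreeing with $c$ such that
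$$\text{for every $c'$-typical }D,\text{ at least $m$ members of }\Lambda(D)\text{ have a prefix in }U. \tag{3}$$
Typical sets exist, so $0\le\lambda(c)<\kappa^3/4$. Among the extensions of $c_1$, fix $c_2$ minimizing $\lambda$, and put $m=\lambda(c_2)$.

*Construction.* We build successive extensions $c_2=d_0,d_1,\dots$, all of them mild extensions of $c_2$. Stage $s$ has three steps.

1. Choose $p\in P$ beyond the domain of $d_s$. Extend $d_s$ past $p$ by including all new numbers, and call the result $d$. Since $\lambda(d)\ge m$, there are a mild extension $d'_s$ of $d$ and a finite set $U_s$ of orderings agreeing with $d$ that satisfy (3). Every member of $U_s$ contains $p$.

2. Choose $q\in P$ beyond the domain of $d'_s$ that occurs in no member of $U_s$. Form an auxiliary extension $d''$ of $d_s$ reaching past $q$, whose only new elements are $q$ and the members of $Z$. Its new blocks are empty, so it is a mild extension of $c_2$. All members of the finite set
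$$V_s=\bigcup_{r<s}\big(U_r\cup\Lambda^*(D_r)\big)$$
agree with $c_2$. Since $\lambda(c_2)=m$, there is a $d''$-typical set $D_s$ such that at most $m$ members of $\Lambda(D_s)$ have a prefix in $V_s$.

3. Using (2), choose for each $r\le s$ a separate block $I_n$, beyond both $D_s$ and the domain of $d'_s$, such that $S(D_r,n)\cap\Phi(d_s)\subseteq\Lambda(D_r)$. Extend $d'_s$ to $d_{s+1}$ by using $Y(D_r,n)$ in these blocks and including all other new numbers.

The members of $\Lambda^*(D_r)$ agree with $c_2$, so they are not in $\Phi(c_2)$. Hence the blocks of Step 3 are safe for all of $\Phi(c_2)$, and $d_{s+1}$ is again a mild extension of $c_2$. Let $L$ be the set obeying all $d_s$. Then $L\cap P$ is infinite, and $L$ contains almost all of $Z$, which suffices for (A).

*The set $B=\bigcup_s\Lambda^*(D_s)$ has no infinite chain.* Let $r<s$, and let $p,q$ be the numbers chosen at stage $r$. Members of $U_r$ contain $p$ but not $q$, while members of $\Lambda^*(D_r)$ contain $q$ but not $p$. So no ordering has a prefix in both sets.

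The set $D_s$ is $d'_r$-typical, so at least $m$ members of $\Lambda(D_s)$ have a prefix in $U_r$. At most $m$ have a prefix in $V_s$. Therefore none has a prefix in $\Lambda^*(D_r)$. It follows that each member of $B$ has only finitely many extensions in $B$.

*The learner $h$ learns $L$.* Let $\alpha\notin B$ be relevant. Since $L\cap P$ is infinite, $\alpha\in\Phi(d_s)$ for almost all $s$. At these stages, all blocks added in Steps 1 and 3 are safe for $\alpha$. By (A), $d(H_\alpha,L)\le\omega/2<\varepsilon$. On any text for $L$, almost all orderings encountered are relevant and outside $B$. Thus $L\in\mathcal L$.

*The set $L$ has no locking set.* The set $D_s$ obeys $d_s$. In the rest of the domain of $d'_s$ it contains only members of $Z$, which $d'_s$ includes. Its remaining elements are included in Step 3. So $D_s\subseteq L$, and every finite subset of $L$ lies in some $D_s$.

For each $s$, we have $L\cap I_n=Y(D_s,n)$ for infinitely many $n$. By Lemma 7 and (B), $d(X_{D_s},L)\ge\gamma_\kappa\omega>\varepsilon'$. This contradicts (1). ∎

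## 5. Computable Learners

The target constructed above need not be r.e. We now separate the two kinds of learners within the usual setting of computable learners and r.e. languages. By Lemma 1, the separations also rule out strongly locking learners.

**Theorem 8** *For every $0<\varepsilon\le1/2$, we have $[\mathbf{TxtGAp}^{\varepsilon}]\not\subseteq[\mathbf{TxtPsdAp}^{1.02\,\varepsilon}]$.*

**Theorem 9** *Let $a\in\mathbb N\cup\{*\}$ and $b\in\mathbb N\cup\{*,\infty\}$. Then $[\mathbf{TxtGBc}^{a,b}]=[\mathbf{TxtPsdBc}^{a,b}]$ if and only if $(a,b)\ne(*,\infty)$.*

### 5.1. Trial Systems

Both proofs attack a conjecture $X_D$ infinitely often. Each attack withholds finitely many numbers from the target, at the expense of one ordering.

A *trial system* consists of a finite set $F_0$ and a computable sequence of triples $(D_k,Q_k,\beta_k)$. Here $D_k\supseteq F_0$ is finite and $\beta_k$ is an ordering. The sets $Q_k$ are finite, pairwise disjoint and disjoint from $P\cup F_0$, and their union is decidable. We call $k$ a *trial of* $D_k$ and say that it *blames* $\beta_k$.

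Given a set $C$ of *canceled* trials, the other trials are *active*. Put
$$L_C=\mathbb N\setminus\bigcup_{k\notin C}Q_k.$$
An r.e. index for $L_C$ can be computed from one for $C$.

**Lemma 10** *Fix a trial system and a $\Sigma^0_2$ collection of finite sets, called tame. Suppose that every tame $D$ has infinitely many trials blaming orderings of $D\cap P$. Then there is an r.e. set $C$ with the following properties. Let $L=L_C$, and let $B'$ be the set of orderings blamed by infinitely many active trials. Then $B'$ is an antichain, and one of the following holds.*

1. *Every finite subset of $L$ lies in a tame $D\subseteq L$ that has infinitely many active trials blaming a nonempty ordering.*
2. *There is an $F$ with $F_0\subseteq F\subseteq L$ such that no ordering of $F\cap P$ is in $B'$, and no tame $D$ satisfies $F\subseteq D\subseteq L$ and $D\cap P=F\cap P$.*

**Proof** Let $\mathrm{Tr}(D,\alpha)$ be the decidable set of trials of $D$ that blame $\alpha$. Let $\Lambda(D)$ be the set of orderings $\alpha$ of $D\cap P$ for which $\mathrm{Tr}(D,\alpha)$ is infinite. The relation $\alpha\in\Lambda(D)$ is $\Pi^0_2$, and $\Lambda(D)$ is nonempty for tame $D$.

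From an arbitrary index $e$ we construct an antichain $B$, and from $B$ an r.e. set $C$. The Recursion Theorem will then give an $e$ with $W_e=C$.

*Part 1: the antichain.* Put $L=L_{W_e}$. A procedure with oracle $\emptyset''$ maintains finite sets $V$ and $U$ of *permanent* and *temporary* orderings, a finite set $F\subseteq L$, and a number $p\in P\setminus F$. Initially $V=U=\emptyset$ and $F=F_0$. There are two invariants.

- **(I1)** For every tame $D$ with $F\subseteq D\subseteq L$, some member of $\Lambda(D)$ has no prefix in $V$.
- **(I2)** Every member of $U$ contains $p$.

In step $t$, choose $q\in P$ larger than $t$, than $p$, than all members of $F$, and than all entries of the orderings chosen so far. Put $F'=F\cup\{p,q\}\cup(L\cap[0,t])$. Ask the following $\Pi^0_2$ question.

> Does every tame $D$ with $F'\subseteq D\subseteq L$ have a member of $\Lambda(D)$ with a prefix in $U$ and no prefix in $V$?

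*If the answer is no*, find a counterexample $D$. By (I1), choose $\alpha\in\Lambda(D)$ with no prefix in $V$. It then has no prefix in $U$ either. Add $\alpha$ to $U$. Both invariants persist.

*If the answer is yes*, ask the $\Sigma^0_2$ question whether some tame $D$ satisfies
$$F\cup\{q\}\subseteq D\subseteq L\quad\text{and}\quad D\cap P=(F\cap P)\cup\{q\}.$$
If there is none, empty $U$ and stay idle in all later steps. Otherwise find such a $D$ and choose $\alpha\in\Lambda(D)$ with no prefix in $V$. Add $\alpha$ to $V$, empty $U$, replace $F$ by $F'$, and choose a new $p\in P\setminus F$.

In this last case, $\alpha$ contains $q$ but not the old $p$, whereas the old members of $U$ contain the old $p$ but not $q$. So an ordering with a prefix in the old $U$ does not extend $\alpha$. The positive answer therefore gives (I1) for the new $V$ and $F$.

Let $B$ be the set of orderings that stay in $V\cup U$ from some step on. When an ordering is added, it has no prefix in $V\cup U$. It is also not a prefix of an earlier choice, since it contains the fresh number $q$. Thus $B$ is an antichain of nonempty orderings.

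An ordering added in step $t$ has an entry greater than $t$. Hence $\alpha\notin B$ if and only if $\alpha$ is outside $V\cup U$ after some step $t$ that exceeds all its entries. This condition is r.e. in $\emptyset''$, so it is $\Sigma^0_3$, uniformly in $e$.

If the procedure becomes idle, then $F\cup\{q\}$ satisfies alternative (2) with $B$ in place of $B'$, because no member of $B$ contains $q$. Otherwise,
$$\text{every finite subset of $L$ lies in a tame }D\subseteq L\text{ with }\Lambda(D)\cap B\neq\emptyset. \tag{4}$$
Indeed, if infinitely many answers are yes, then $F$ grows to exhaust $L$, and the sets $D$ used for the permanent orderings witness (4). If almost all answers are no, then almost all temporary orderings stay, and the sets used for them witness (4).

*Part 2: the cancellations.* We use the standard representation of $\Sigma^0_3$ sets. Uniformly in $e$, there are r.e. sets $E_{\alpha,m}$ such that $\alpha\notin B$ if and only if some $E_{\alpha,m}$ is infinite. Enumerate them together, at most one element per step. Let $\langle D\rangle$ be the canonical index of $D$.

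When $E_{\alpha,m}$ receives an element in step $s$, do the following for each $D$. Exempt the $\max(0,m-\langle D\rangle)$ least members of $\mathrm{Tr}(D,\alpha)$ that are not yet canceled, and cancel all its other members up to $s$. Each step is a finite computation, so the set $C$ of canceled trials is r.e., uniformly in $e$.

Suppose $\alpha\notin B$, and let $E_{\alpha,m}$ be infinite. Then $\mathrm{Tr}(D,\alpha)$ has at most $\max(0,m-\langle D\rangle)$ active members. The sum over all $D$ is finite, so $\alpha\notin B'$. Hence $B'\subseteq B$.

Suppose instead that $\alpha\in B$ and that $\mathrm{Tr}(D,\alpha)$ is infinite. Fix $j$. From some step on, no $E_{\alpha,m}$ with $m<j+\langle D\rangle$ receives an element. The $j$ least members of $\mathrm{Tr}(D,\alpha)$ that are uncanceled at that time are exempt ever after. So $\mathrm{Tr}(D,\alpha)$ has infinitely many active members.

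Now choose $e$ with $W_e=C$. Since $B'\subseteq B$, the set $B'$ is an antichain. If the procedure becomes idle, alternative (2) holds. Otherwise (4) and the preceding paragraph give alternative (1). ∎

### 5.2. The Two Separations

In both proofs, $D_0,D_1,\dots$ is a computable list of the finite supersets of $F_0$ in which each occurs infinitely often.

**Proof of Theorem 9** By Corollary 5, only the separation for $\mathbf{Bc}^{*,\infty}$ remains. Partition $\mathbb N\setminus P$ into uniformly decidable infinite sets $M_\alpha$, one for each ordering. Let $h$ conjecture $M_{\mathrm{ord}(\sigma)}$ on input $\sigma$, and let $\mathcal L$ be the class of languages it learns. Suppose $\mathcal L$ has a **Psd**-learner, and take the sets $X_D$ from (1).

Let $F_0$ be a locking set of $\mathbb N\in\mathcal L$. Then $X_D$ is infinite for all $D\supseteq F_0$. So we can compute an increasing sequence of numbers $x_k\in X_{D_k}\setminus F_0$.

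If $x_k\in M_\alpha$, put $Q_k=\{x_k\}$ and $\beta_k=\alpha$. If $x_k\in P$, let both $Q_k$ and $\beta_k$ be empty. Call $D\supseteq F_0$ tame if almost all its trials blame orderings of $D\cap P$. Apply Lemma 10. For every $\alpha\notin B'$, the set $M_\alpha\setminus L$ is finite.

In alternative (1), we have $L\in\mathcal L$, because $P\subseteq L$ and $B'$ is an antichain. But every finite subset of $L$ lies in some $D\subseteq L$ for which $X_D\setminus L$ is infinite. So $L$ has no locking set, a contradiction.

In alternative (2), let $M$ be the union of the $M_\alpha$ over the orderings $\alpha$ of $F\cap P$. The language $A=F\cup(M\cap L)$ contains almost all of $M$, so it is infinite and lies in $\mathcal L$. Let $D\supseteq F$ be a locking set of $A$. Then $X_D\setminus M$ is finite and $D\cap P=F\cap P$, so $D$ is tame. Since $F\subseteq D\subseteq L$, this is again a contradiction. ∎

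**Proof of Theorem 8** Choose a rational $\omega<2\varepsilon$ with $1.02\,\varepsilon<0.515\,\omega$. Let $\mathcal L$ be the class of languages that $h_{2,\omega}$ learns with error $\varepsilon$. Suppose a **Psd**-learner achieves error $1.02\,\varepsilon$ on $\mathcal L$, and take the sets $X_D$ from (1). By (B), if $D$ is a locking set of $A$, then
$$|(X_D\triangle A)\cap I_n|<0.515\,|I_n|\quad\text{for almost all }n. \tag{5}$$

By (A), $\mathbb N\in\mathcal L$. Let $F_0$ be a locking set of $\mathbb N$. By (5), we can compute indices $n_0<n_1<\dots$ of blocks beyond $F_0$, together with sets
$$G_k\subseteq X_{D_k}\cap I_{n_k}\quad\text{such that}\quad |G_k|\ge0.485\,|I_{n_k}|.$$
Apply Lemma 7 to $G_k$ to obtain $Y_k$. Since $\kappa=2$, we have $\gamma_\kappa=5/9$, and $Y_k$ is unsafe for at most one ordering. Let $\beta_k$ be that ordering, or the empty ordering if there is none. Put $Q_k=I_{n_k}\setminus Y_k$.

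Call trial $k$ *stable* if $|X_{D_k}\cap I_{n_k}|\le0.515\,|I_{n_k}|$. This is a $\Pi^0_1$ property. In a stable trial, $X_{D_k}$ has at most $0.03\,|I_{n_k}|$ elements in the block besides those of $G_k$. Therefore
$$|(X_{D_k}\cap I_{n_k})\triangle Y_k|\ge(5/9-0.03)\,|I_{n_k}|>0.525\,|I_{n_k}|. \tag{6}$$
Call $D\supseteq F_0$ tame if almost all its trials are stable and blame orderings of $D\cap P$. This is a $\Sigma^0_2$ property, so Lemma 10 applies.

In alternative (1), each $L\cap I_n$ is either $I_n$ or the set $Y_k$ of an active trial. By (A), $d(H_\alpha,L)\le\varepsilon$ for all $\alpha\notin B'$. Since $P\subseteq L$ and $B'$ is an antichain, $L\in\mathcal L$. Some locking set $D$ of $L$ is then tame and has infinitely many active trials. Almost all of them are stable, so (6) contradicts (5).

In alternative (2), put $E=F\cap P$ and
$$A_1=F\cup Z\cup\bigcup\{Y_k:\beta_k\text{ is not an ordering of }E\}.$$
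This is an infinite r.e. subset of $L$. For each ordering of $E$, almost all its blocks are safe, so $A_1\in\mathcal L$. Let $F_1\supseteq F$ be a locking set of $A_1$. The infinite language $A_0=F_1\cup Z\subseteq A_1$ also lies in $\mathcal L$. Let $D\supseteq F_1$ be a locking set of $A_0$. It is then a locking set of $A_1$ as well.

By (5) for $A_0$, almost all trials of $D$ are stable. By (6) and by (5) for $A_1$, almost all of them blame orderings of $E$. Since $D\cap P=E$, the set $D$ is tame. But $F\subseteq D\subseteq L$, which contradicts alternative (2). ∎

## 6. Strong Locking under Restrictions

We return to exact **Bc**-learning. A *restriction* is a predicate $\delta(p,T)$ that must hold on all texts for the target languages. It is *semantic* if it is unaffected by replacing conjectures with equivalent ones.

It is *delayable* if $\delta(p,T)$ implies $\delta(p\circ r,T')$ whenever $T$ and $T'$ have the same content, $r$ is nondecreasing and unbounded, and $\mathrm{content}(T[r(n)])\subseteq\mathrm{content}(T'[n])$ for all $n$. Requiring this only when the inclusions are equalities defines *allowing for simulation on equivalent text*.

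Kötzing and Palenta (2016) showed that **Ex**-learners can be made strongly locking under every delayable restriction. Kötzing et al. (2017, Theorem 5) proved the same for partially set-driven **Bc**-learners, under every restriction that allows for simulation on equivalent text. They left the full-information case open. For the commonly studied restrictions the answer is positive (Doskoč and Kötzing, 2022; Doskoč, 2023).

Our counterexample combines monotonicity (Wiehagen, 1991) with a prescribed hypothesis space $\mathcal H$:
$$\begin{aligned}
\mathbf{Mon}(p,T)&\iff\forall m\le n\colon W_{p(m)}\cap\mathrm{content}(T)\subseteq W_{p(n)},\\
\mathbf{Hyp}_{\mathcal H}(p,T)&\iff\forall n\colon W_{p(n)}\in\mathcal H.
\end{aligned}$$
Both are semantic and delayable, and so is their conjunction. Together they can force any decidable pattern of errors on a binary tree of texts, provided each branch carries only finitely many errors.

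**Theorem 11** *Let $B$ be a decidable set of nonempty binary strings with no infinite chain. There are a uniformly r.e. family $\mathcal H$ and a class $\mathcal L\subseteq\mathcal H$ in $[\mathbf{TxtGMonHyp}_{\mathcal H}\mathbf{Bc}]$ with the following property. For every learner $g$ of $\mathcal L$ under this criterion, there are $L\in\mathcal L$ and sequences $\rho_u\in\mathrm{Seq}(L)$, for $u\in\{0,1\}^*$, such that*

1. *$\rho_{u0}$ and $\rho_{u1}$ are incomparable extensions of $\rho_u$;*
2. *along every infinite binary sequence, the $\rho_u$ converge to a text for $L$;*
3. *$W_{g(\rho_u)}\ne L$ for all $u\in B$.*

**Proof** For each partial computable $g$, we carry out the following construction uniformly, on a separate decidable supply of numbers. The supply consists of distinct numbers $w$, $z$, $a_{s,b}$ for $s\in\mathbb N$ and $b\in\{0,1\}$, and *tokens* $y_u$ for nonempty binary strings $u$. Put
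$$K_s=\{a_{r,b}:r<s,\ b\le 1\}\cup\{y_u:0<|u|<s\},\qquad A_{s,b}=K_s\cup\{a_{s,b}\},\qquad K=\bigcup_sK_s.$$

We enumerate a set $J$ and sets $H_u$ for nonempty $u$. For the empty string $u$, let $H_u$ and $\rho_u$ be empty. At the start of stage $s$, each $u$ of length $s$ satisfies $\mathrm{content}(\rho_u)\subseteq K_s$ and, if $s>0$, also $y_u\in W_{g(\rho_u)}$.

*Step 1 of stage $s$.* Enumerate $K_s$ into every $H_v$ with $1\le|v|\le s+1$. For all $u$ of length $s$ and both $b$, enumerate $a_{s,b}$ into $H_{ub}$. Then, for each such $u$ and $b$, search for $\rho_{ub}\sqsupseteq\rho_u$ with content $A_{s,b}$ such that $a_{s,b}\in W_{g(\rho_{ub})}$.

*Step 2 of stage $s$.* For each $v$ of length $s+1$, enumerate into $H_v$ the tokens of all nonempty prefixes of $v$, and also $w$ if $v\in B$. Enumerate $K_{s+1}\cup\{y_v:|v|=s+1\}\cup\{z\}$ into $J$. Wait until, for every such $v$, the set $W_{g(\rho_v)}$ contains $y_v$ and, if $v\in B$, also $w$ or $z$.

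Let $\mathcal H$ consist of all sets $H_u$ and $J$ from all these constructions. Each construction contributes to $\mathcal L$

- the languages $A_{s,0}$ and $A_{s,1}$, if it stays forever in Step 1 of stage $s$;
- the language $J$, if it stays forever in some Step 2;
- the language $K$, if all stages end.

*The class is learnable.* The learner conjectures $\emptyset$ until a datum identifies the construction. If it has seen $z$, it conjectures $J$. Otherwise it conjectures $H_v$, where $v$ is the longest string such that, for every $r<|v|$, the first of $a_{r,0},a_{r,1}$ to have appeared is $a_{r,v(r)}$. The string $v$ can only be extended as more data arrives. We check the three outcomes.

If all stages end, then for nonempty $v$ we have $H_v=K$ when $v\notin B$, and $H_v=K\cup\{w\}$ when $v\in B$. On a text for $K$, the strings $v$ run through an infinite chain, which meets $B$ finitely often. So $K$ is learned monotonically.

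If Step 1 of stage $s$ never ends, the successive conjectures meet the target $A_{s,b}$ first in $\emptyset$, then possibly in $K_s$, and finally in $A_{s,b}$. The final conjecture is some $H_{ub}=A_{s,b}$.

If Step 2 of stage $s$ never ends, consider a nonempty $v$ of length at most $s+1$. The set $H_v\cap J$ consists of $K_s$, the tokens of the nonempty prefixes of $v$, and $a_{s,v(s)}$ if $|v|=s+1$. These sets increase with $v$, and the final conjecture is $J$.

All conjectures lie in $\mathcal H$. In particular, $\mathcal L\subseteq\mathcal H$.

*Errors are forced.* Let $g$ learn $\mathcal L$ under the criterion, and consider its own construction. Step 1 cannot last forever. If it did, $g$ would learn $A_{s,b}$ from a text beginning with $\rho_u$, and every search would succeed.

Suppose Step 2 of stage $s$ lasts forever, so that $J\in\mathcal L$. Let $v=ub$ have length $s+1$. Since $\rho_v\in\mathrm{Seq}(J)$, the set $W_{g(\rho_v)}$ lies in $\mathcal H$. It contains $a_{s,b}$, so it is either $J$ or some $H_{u'b}$ with $|u'|=s$.

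If $s>0$, monotonicity with respect to $J$ gives $y_u\in W_{g(\rho_v)}$, and $H_{u'b}$ contains $y_u$ only for $u'=u$. If $s=0$, then $u'=u$ trivially. So the conjecture is $J$ or $H_v$. Both meet the waiting condition, a contradiction.

Hence all stages end, and $L=K$ lies in $\mathcal L$. Claims (1) and (2) follow from $\mathrm{content}(\rho_{ub})=A_{|u|,b}$. Claim (3) holds because $w,z\notin K$. ∎

**Corollary 12** *There are a semantic, delayable restriction $\delta$ and a class in $[\mathbf{TxtG}\delta\mathbf{Bc}]$ that has no strongly locking $\mathbf{TxtG}\delta\mathbf{Bc}$-learner.*

**Proof** Take $B=\{0^n1:n\in\mathbb N\}$. Every prefix of the text $\bigcup_n\rho_{0^n}$ extends to some $\rho_{0^n1}\in\mathrm{Seq}(L)$, on which $g$ is wrong. ∎

Neither half of the restriction causes this on its own. For monotonicity this is among the known cases cited above, and we include a short proof.

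**Proposition 13** *Under $\mathbf{Hyp}_{\mathcal H}$ alone, for any $\mathcal H$, and under $\mathbf{Mon}$ alone, full-information **Bc**-learners can be assumed strongly locking.*

**Proof** Let $h$ learn $\mathcal L$, and let $f$ be the strongly locking learner from Theorem 2. On data from a target, $f$ only outputs conjectures that $h$ makes on data from that target. So $f$ inherits $\mathbf{Hyp}_{\mathcal H}$.

Now suppose $h$ is monotone. Let $g$ agree with $h$ on the empty sequence, and let $g(\sigma x)$ enumerate the elementwise majority of the sets conjectured by $h(\sigma x)$, $f(\sigma x)$ and $g(\sigma)$.

By induction, every target element conjectured by $g(\sigma)$ is also conjectured by $h(\sigma)$. It is then conjectured by $h(\sigma x)$, and hence by $g(\sigma x)$. So $g$ is monotone. Every text has a nonempty prefix that is locking for $f$ and on which $h$ is correct. There $g$ is correct, and it remains correct on all extensions by data from the target. ∎

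## 7. Conclusion and Future Work

Partial set-drivenness and strong locking are available when errors have witnesses that can be checked in the limit, and when conjectures can be combined by voting. These two conditions cover explanatory, vacillatory and behaviorally correct learning, with or without anomalies. Outside them the normal form can fail, and it does fail for approximate identification. Under restrictions, being semantic and delayable is not enough to guarantee strong locking.

Three questions remain. First, what is the exact price of forgetting the order for computable learners of r.e. languages? We have the lower bound $1.02$, and the learner in Theorem 6(1) is not effective. Second, is there a single condition that subsumes refutability and voting and characterizes the semantic criteria permitting the normal form? Third, can Corollary 12 be witnessed by a restriction that refers only to inclusions among the conjectures and the target, without a prescribed hypothesis space?
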